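# Which Spaces Admit Topological Dirac Synchronization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which spaces can be given a cell structure that is admissible for topological Dirac synchronization, meaning that the kernel of the Dirac operator contains a vector with all entries ±1. This condition underlies Dirac-coupled distributed optimization, and its standard examples are Eulerian graphs and hypercubic tori. We prove that a closed, connected, triangulable manifold has an admissible regular cell structure if and only if none of its Betti numbers vanishes. In that case every triangulation can be subdivided into one. More generally, we give a necessary and sufficient condition for an arbitrary pure complex to have an admissible subdivision. Below the top dimension, the same condition decides whether the complex can instead be made admissible by weighting its cells, and we describe all such weights. Up to homotopy equivalence, vanishing Betti numbers are the only obstruction. Finally, closed manifolds on which the Dirac kernel consists exactly of the dimension-wise consensus states exist precisely in the dimensions not congruent to 2 modulo 4.

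## 1 Introduction

Consensus is available on every connected graph, because the constant vector spans the kernel of the graph Laplacian. For signals on edges, faces and higher cells this is no longer automatic. A globally synchronized state exists only if the Hodge Laplacian [2], or the Dirac operator $D$ [3], annihilates a vector $\widehat U$ with entries $\pm1$. Rodriguez-Camargo, Urquijo-Rodriguez and Mojica-Nava [1] call this requirement *topological admissibility* and base their distributed optimization over simplicial complexes (DOSC) on it. Under their assumptions on the costs, DOSC converges to the synchronized optimum when

$$\gamma_0\gamma_1<\nu^2/b_{\max}^2. \tag{1}$$

Here $\gamma_0,\gamma_1$ are the couplings, $\nu$ is the strong convexity parameter, and $b_{\max}$ is the spectral radius of $D$.

Few admissible complexes are known. A connected graph is admissible exactly when it is Eulerian, and hypercubic tori are admissible in all dimensions [2, 3]. No unweighted simplicial complex of dimension at least two is admissible, since three signs around a triangle cannot cancel. Weights that overcome this obstruction for edge signals have been found on two periodic complexes [4]. Directed and hollow complexes offer another route, at the price of changing the homology [5]. Accordingly, [1] regards the admissible topologies as a narrow class and leaves its enlargement open.

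In this paper, we ask how much of the restriction comes from the topology and how much from the choice of cells. *Which spaces can be cut into cells so as to become admissible?* Every Betti number up to the dimension must be nonzero. One might expect further obstructions, because admissibility imposes exact counting conditions in all dimensions at once, and a cut that repairs one dimension disturbs the next. We show that on manifolds there are none.

Contributions: (i) We characterize the pure complexes that have an admissible subdivision (Theorem 8). This is the main result. (ii) We deduce the classification of admissible closed manifolds and admissible homotopy types (Theorems 9 and 10). (iii) We characterize the pure complexes that have admissible weights, and parametrize those weights by cohomology (Theorem 5). Table 1 compares these results with earlier ones.

**Table 1.** Admissibility in dimension $K\ge2$.

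| Setting | Earlier work | This work |
|---|---|---|
| Unweighted closed manifolds | Hypercubic tori [2, 3] | Exactly those with all Betti numbers nonzero |
| Unweighted pure complexes | Simplicial ones are excluded [2, 3] | Criterion for an admissible subdivision |
| Weighted complexes | Two periodic examples [3, 4] | Criterion, and all solutions |

The question is a discrete relative of Calabi's problem of recognizing the 1-forms that are harmonic for some metric [6]. Zeros of discrete harmonic 1-forms on surfaces were studied in [7]. Three ingredients of our argument come from elsewhere. Lemma 4 is the fixed-energy principle of Abrams and Kenyon [8], transferred from graphs to cochains; it is also an instance of Varchenko's theorem [9]. The first step of Theorem 5 is a form of the classical relation between bounded chambers and matroid connectivity [10, 11]. The picture of a voltage and a current as the sides of a rectangle is that of [12]. The main new step is to cut these rectangles into unit squares in all dimensions simultaneously.

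Section 2 fixes notation. Section 3 formulates the criterion and treats weights. Section 4 constructs the subdivisions and derives the classification. Section 5 works out three examples, and Section 6 lists open problems. Two topological constructions are given in the appendices.

## 2 Preliminaries

**Definition 1 (Cell complexes).** A *complex* $\mathcal K$ is a finite regular CW complex with oriented cells. Thus each closed cell is a ball whose boundary sphere is a union of cells. Its dimension is $K$, and it has $N_k$ cells of dimension $k$. We write $\sigma\prec\tau$ if $\sigma$ lies in the boundary of $\tau$ and $\dim\sigma=\dim\tau-1$. Then $\sigma$ is a *facet* of $\tau$, and $\tau$ is a *cofacet* of $\sigma$. A *subdivision* of $\mathcal K$ is a complex with the same underlying space in which every closed cell of $\mathcal K$ is a subcomplex.

Simplicial and cubical complexes are included. So are cells with only two facets, which cannot always be avoided (Section 5.3).

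**Definition 2 (Incidence matrices).** The matrix $B_k\in\mathbb R^{N_{k-1}\times N_k}$ represents the cellular boundary $\partial$. Its entries are $\pm1$ on the pairs $\sigma\prec\tau$ and zero elsewhere. We set $B_0=0$ and $B_{K+1}=0$. A vector in $\mathbb R^{N_k}$ is a *cycle* if it lies in $\ker B_k$, a *cocycle* if it lies in $\ker B_{k+1}^\top$, and a *coboundary* if it lies in $\operatorname{im}B_k^\top$. It is *harmonic* if it is both a cycle and a cocycle.

We have $B_kB_{k+1}=0$, and the cycles are the orthogonal complement of the coboundaries. Each class in $H^k(\mathcal K;\mathbb R)$ has exactly one harmonic representative. The dimension of this space is the Betti number $\beta_k$. Products, quotients, signs and inequalities of vectors are taken entrywise.

**Definition 3 (Dirac operator and admissibility).** The Dirac operator acts on $z=(z_0,\dots,z_K)$ by

$$(Dz)_k=B_k^\top z_{k-1}+B_{k+1}z_{k+1}.$$

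The complex is *admissible* if $D\widehat U=0$ for some $\widehat U=(\widehat u_0,\dots,\widehat u_K)$ with $\widehat u_0=\mathbf 1$ and $\widehat u_k\in\{\pm1\}^{N_k}$. It is *$k$-admissible* if $\{\pm1\}^{N_k}$ contains a harmonic vector.

The two terms of $(Dz)_k$ are orthogonal, so $Dz=0$ if and only if every $z_k$ is harmonic. Hence admissible means $k$-admissible for all $1\le k\le K$.

**Definition 4 (Admissible weights).** Following [3, 4], positive weights $w_k\in\mathbb R^{N_k}$ replace $B_k$ by $W_{k-1}^{-1/2}B_kW_k^{1/2}$, where $W_k=\operatorname{diag}(w_k)$. We call $w_k$ *admissible with sign pattern* $\widehat u_k\in\{\pm1\}^{N_k}$ if

$$w_k^{-1/2}\,\widehat u_k\ \text{ is a cocycle}\qquad\text{and}\qquad w_k^{1/2}\,\widehat u_k\ \text{ is a cycle}. \tag{2}$$

With unit weights on the nodes, the resulting Dirac operator annihilates $\widehat U$ exactly when (2) holds for $1\le k\le K$.

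## 3 The Topological Admissibility Framework

In this section, we state the criterion, prove that it is necessary, and show that it suffices for the existence of weights.

### 3.1 Standing Assumptions

**Assumption 1 (Purity).** The dimension satisfies $K\ge2$, and every cell lies in the closure of a $K$-cell.

**Definition 5 (Blocks).** Let $1\le k\le K$. Consider the equivalence relation on $K$-cells generated by sharing a $k$-cell. A *$k$-block* is the union of the closed $K$-cells in one class. The complex is *strongly connected* if it has a single $(K-1)$-block.

Every cell of dimension at least $k$ lies in exactly one $k$-block. Therefore a $k$-cocycle remains a cocycle when it is multiplied by a separate constant on each $k$-block. The $K$-blocks are the closed $K$-cells. We use the standard fact that a regular cell structure on a closed connected manifold is pure and strongly connected [13, Ch. IX].

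Let $G_k$ be the bipartite graph whose vertices are the $k$-cells and $(k+1)$-cells and whose edges are the pairs $\sigma\prec\tau$.

**Lemma 2 (Structure of blocks).** *Under Assumption 1, let $1\le k<K$.*

*(i) The components of $G_k$ consist of the $k$-cells and $(k+1)$-cells of the individual $k$-blocks.*

*(ii) A $k$-cycle supported on the facets of a $(k+1)$-cell $\tau$ is a multiple of $\partial\tau$.*

*Proof.* (i) We show by induction on $m\ge k+1$ that the part of $G_k$ in a closed $m$-cell is connected. For $m=k+1$ it is a star. For $m\ge k+2$, the boundary sphere is pure and strongly connected. Its closed $(m-1)$-cells therefore cover it, and any two are joined by a chain in which consecutive members share an $(m-2)$-cell, hence a $k$-cell. This gives the inductive step. The case $m=K$ shows that each block spans a connected subgraph. No edge of $G_k$ joins different blocks.

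(ii) The boundary of $\tau$ is a $k$-sphere, so its space of $k$-cycles is one-dimensional. ∎

### 3.2 Problem Formulation

Given $\mathcal K$, we ask whether some subdivision is admissible and whether some choice of weights is admissible. Both answers involve the following condition:

$$(\mathrm C_k)\qquad\text{for every $k$-block $Y$, some harmonic vector in $\mathbb R^{N_k}$ is not identically zero on $Y$.}$$

It can be checked by computing a basis of $\ker D$. If $\mathcal K$ is strongly connected and $k<K$, it says only that $\beta_k>0$.

**Definition 6 (Positive pairs).** A *positive pair* in dimension $k$ consists of a $k$-cocycle $a$, the *voltage*, and a $k$-cycle $c$, the *current*, such that $ac>0$.

After reorienting cells we may assume that $a>0$ and $c>0$. A harmonic sign vector is a positive pair with $a=c=\widehat u_k$.

**Proposition 3 (Necessity).** *Under Assumption 1, let $1\le k\le K$. If some subdivision of $\mathcal K$, possibly $\mathcal K$ itself, has a positive pair in dimension $k$, then $\mathcal K$ satisfies $(\mathrm C_k)$.*

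*Proof.* Let $(a,c)$ be the pair, let $Y$ be a $k$-block of $\mathcal K$, and let $Y'$ be the union of the other $k$-blocks. Since $\dim(Y\cap Y')<k$, each cell of the subdivision of dimension at least $k$ lies in exactly one of $Y$ and $Y'$. Hence the vector $a_Y$, equal to $a$ on $Y$ and zero elsewhere, is a cocycle. Its class $\xi$ is nonzero because $\langle a_Y,c\rangle>0$, and $\xi$ restricts to zero on $Y'$.

Cohomology and its restriction maps do not depend on the subdivision. Represent $\xi$ by a cocycle $b$ of $\mathcal K$. On $Y'$ it is the coboundary of some vector. Extending that vector by zero and subtracting its coboundary, we may assume that $b$ is supported in $Y$. The harmonic representative $h$ of $\xi$ on $\mathcal K$ satisfies $\langle b,h\rangle=\|h\|^2>0$. So $h$ is not identically zero on $Y$. ∎

### 3.3 Admissible weights

Once a positive pair exists, the *energy* $ac$ can be prescribed freely. The proof is that of [8].

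**Lemma 4 (Prescribed energies).** *Let $a^0>0$ be a $k$-cocycle and $c^0>0$ a $k$-cycle. For every positive $E\in\mathbb R^{N_k}$, there is exactly one positive cocycle $a$ in the class of $a^0$ such that $E/a$ is a cycle.*

*Proof.* The convex set $\Omega=\{a\in a^0+\operatorname{im}B_k^\top:\ a>0\}$ is nonempty and relatively open. It is bounded because $\langle a,c^0\rangle$ is constant on it. The function $\sum_\sigma E(\sigma)\log a(\sigma)$ is strictly concave and tends to $-\infty$ at the relative boundary of $\Omega$. It therefore has exactly one critical point in $\Omega$. A point is critical if and only if the gradient $E/a$ is orthogonal to all coboundaries, that is, if and only if $E/a$ is a cycle. ∎

**Theorem 5 (Admissible weights).** *Under Assumption 1, for $1\le k\le K$ the following are equivalent:*

*(a) condition $(\mathrm C_k)$ holds;*

*(b) $\mathcal K$ has a positive pair in dimension $k$;*

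*(c) admissible weights $w_k$ exist.*

*Moreover, let $\widehat u_k$ be the sign pattern of a positive pair. Then $w_k\mapsto[w_k^{-1/2}\widehat u_k]$ is a bijection from the admissible weights with that pattern onto an open convex cone in $H^k(\mathcal K;\mathbb R)$, namely the set of classes of cocycles with that pattern.*

*Proof.* *(a) implies (b).* A real vector space is not a finite union of proper subspaces. So a single harmonic vector $h$ is nonzero somewhere on every $k$-block. If $k=K$, then $(h,h)$ is a positive pair.

Let $k<K$. Consider the pairs consisting of a cocycle $a$ and a cycle $c$ with $\operatorname{sign}a=\operatorname{sign}c$, zeros allowed, whose common support contains $\operatorname{supp}h$. One such pair is $(h,h)$. Choose one whose support $P$ is maximal.

Let $\Pi$ be the orthogonal projection onto the cycles. For $\sigma\in P$, let $e_\sigma$ be the corresponding coordinate vector and put $v=\Pi e_\sigma$. Then $v$ is a cycle, $v-e_\sigma$ is a coboundary, and the two agree outside $P$. For small $t>0$, the vectors

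$$a+t(v-e_\sigma)\qquad\text{and}\qquad c+tv$$

therefore have equal signs, and their support is $P\cup\operatorname{supp}v$. By maximality, $\operatorname{supp}v\subseteq P$.

Thus $\Pi$ preserves the coordinate subspace $\mathbb R^P$. Being symmetric, it commutes with the coordinate projection onto $\mathbb R^P$. In other words, the restriction of any cycle to $P$ is a cycle. Apply this to $\partial\tau$ for a $(k+1)$-cell $\tau$. By Lemma 2(ii), $P$ contains all facets of $\tau$ or none. Since $P$ meets every block, Lemma 2(i) shows that $P$ contains every $k$-cell.

*(b) implies (c), and the parametrization.* Reorient the cells so that the given pair has sign pattern $\mathbf 1$. By (2), the substitution $a=w_k^{-1/2}$ identifies the admissible weights with this pattern with the positive cocycles $a$ for which $1/a$ is a cycle. By Lemma 4 with $E=\mathbf 1$, every class containing a positive cocycle contains exactly one such $a$.

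*(c) implies (a).* The two vectors in (2) form a positive pair, so Proposition 3 applies. ∎

For each feasible sign pattern, the admissible weights thus have $\beta_k$ free parameters, and they are found by maximizing a concave function. For example, the translation-invariant weights on the triangulated torus in [4], which satisfy $w_1^{-1/2}+w_2^{-1/2}=w_3^{-1/2}$, realize every class with two positive periods. By Theorem 5, no other edge weights are admissible with that sign pattern.

## 4 Subdivision analysis

We now replace weights by additional cells. A cell with integer voltage $a$ and integer current $c$ is treated as an $a\times c$ rectangle that must be cut into unit squares. The difficulty is that each division of a current in dimension $k$ forces a division of a voltage in dimension $k+1$. We first reduce the construction to a system of integer equations, and then solve that system.

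### 4.1 Splitting a cell

**Lemma 6 (Splitting).** *Let $\sigma\prec\tau$ have dimensions $k\ge0$ and $k+1$, with incidence number $\varepsilon$. There is a subdivision that replaces $\tau$ by a $k$-cell $\sigma'$ and two $(k+1)$-cells $\lambda,\tau'$, keeps all other cells, and satisfies*

$$\partial\sigma'=\partial\sigma,\qquad \partial\lambda=\varepsilon(\sigma-\sigma'),\qquad \partial\tau'=\partial\tau-\varepsilon(\sigma-\sigma'). \tag{3}$$

*In the boundary of each $(k+2)$-cell, $\tau$ is replaced by $\lambda+\tau'$. Purity is preserved, and for $1\le j<K$ the $j$-blocks are unchanged as subspaces.*

The proof, given in Appendix A, pushes a copy of $\sigma$ slightly into $\tau$. We say that $\tau$ is *split along* $\sigma$. We call $\sigma'$ the *copy*, $\lambda$ the *lens*, and $\tau'$ the *remainder*.

Suppose that a cocycle and a cycle are given in each of several dimensions. Label each cell by its two values $(a,c)$. During a split we update the labels by the following rules and keep all other labels.

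- **Parallel rule.** A label $(a,c)$ on $\sigma$ becomes $(a,c')$ on $\sigma$ and $(a,c'')$ on $\sigma'$, where $c'+c''=c$.
- **Series rule.** A label $(a,c)$ on $\tau$ becomes $(a',c)$ on $\lambda$ and $(a'',c)$ on $\tau'$, where $a'+a''=a$.

By Lemma 6, the voltages remain cocycles and the currents remain cycles in every labelled dimension.

**Lemma 7 (Cutting into unit cells).** *Let $S\subseteq\{1,\dots,K-1\}$. For each $k\in S$, let $a_k$ be a $k$-cocycle and $c_k$ a $k$-cycle, both with positive integer entries. Suppose that for $0\le k<K$ there are nonnegative integers $m_k(\sigma,\tau)$ on the edges of $G_k$ such that*

$$\sum_{\tau\succ\sigma}m_k(\sigma,\tau)=a_k(\sigma)\bigl(c_k(\sigma)-1\bigr)\quad\text{for every $k$-cell $\sigma$, if }k\in S, \tag{4}$$

$$\sum_{\sigma\prec\tau}m_k(\sigma,\tau)=a_{k+1}(\tau)-1\quad\text{for every $(k+1)$-cell $\tau$, if }k+1\in S. \tag{5}$$

*Then some subdivision of $\mathcal K$ is $k$-admissible for all $k\in S$.*

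*Proof.* We proceed in stages $k=0,\dots,K-1$. Stage $k$ splits $(k+1)$-cells along $k$-cells. We maintain the following properties at the start of stage $k$.

1. The cells of dimension greater than $k$, and their labels, are the original ones.
2. Every $k$-cell is a piece of an original $k$-cell $\sigma$ and has the same cofacets as $\sigma$.
3. If $k\in S$, then $\sigma$ has $a_k(\sigma)$ pieces, each labelled $(1,c_k(\sigma))$.
4. If $j\in S$ and $j<k$, then every $j$-cell is labelled $(1,1)$.

They hold trivially for $k=0$.

*Distributing the cuts.* Divide each $m_k(\sigma,\tau)$ into nonnegative integers $m(p,\tau)$, indexed by the pieces $p$ of $\sigma$. If $k\in S$, then (4) and property 3 allow us to do this so that $\sum_\tau m(p,\tau)=c_k(\sigma)-1$ for every piece $p$. Otherwise divide arbitrarily.

*Making the cuts.* Treat the pairs $(p,\tau)$ with $m=m(p,\tau)>0$ in any order. Split the current remainder of $\tau$ along $p$. Then split the new remainder along the copy just created, and continue until $m$ splits have been made. This is always possible, because a split along one facet leaves all other facets on the remainder, and leaves the other cofacets of that facet in place.

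If $k\in S$, use the parallel rule to pass current $m$ from $p$ to the first copy, then $m-1$ from the first copy to the second, and so on. If $k+1\in S$, use the series rule to give each lens voltage $1$.

*The resulting labels.* If $k\in S$, every copy ends with label $(1,1)$. So does $p$, whose remaining current is $c_k(\sigma)-\sum_\tau m(p,\tau)=1$. If $k+1\in S$, then by (5) the cell $\tau$ has been cut into $a_{k+1}(\tau)-1$ lenses and one remainder. Each of them is labelled $(1,c_{k+1}(\tau))$. Thus properties 1–4 hold for $k+1$.

After the last stage, the all-ones vector is both a cocycle and a cycle in every dimension in $S$. ∎

### 4.2 Admissible subdivisions

When $k$ and $k+1$ both belong to $S$, equations (4) and (5) form a transportation problem. Map a real weighting of the edges of $G_k$ to its *margins* $(r,s)\in\mathbb R^{N_k}\times\mathbb R^{N_{k+1}}$, the sums at the vertices. The incidence matrix of a connected bipartite graph has rank one less than its number of vertices. By Lemma 2(i), the image of the margin map is therefore

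$$V_k=\Bigl\{(r,s):\ \sum_{\sigma\subset Y}r(\sigma)=\sum_{\tau\subset Y}s(\tau)\ \text{ for every $k$-block }Y\Bigr\}.$$

Let $M_k\subset V_k$ be the set of margins of strictly positive weightings. It is an open cone in $V_k$, since a linear surjection is an open map. Every integer point of $M_k$ is the margin vector of a nonnegative integer weighting, because incidence matrices of bipartite graphs are totally unimodular [14, Ch. 19].

**Theorem 8 (Admissible subdivisions).** *Let $\mathcal K$ satisfy Assumption 1.*

*(i) For any $S\subseteq\{1,\dots,K-1\}$, some subdivision of $\mathcal K$ is $k$-admissible for all $k\in S$ if and only if $(\mathrm C_k)$ holds for all $k\in S$.*

*(ii) A subdivision of $\mathcal K$ is $K$-admissible if and only if $\mathcal K$ is.*

*Consequently, $\mathcal K$ has an admissible subdivision if and only if it has a $K$-cycle with entries $\pm1$ and satisfies $(\mathrm C_1),\dots,(\mathrm C_{K-1})$.*

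*Proof.* The subdivision chain map induces an isomorphism on $H_K=\ker B_K$. It sends each $K$-cell to the sum, with coefficients $\pm1$, of the $K$-cells inside it. This proves (ii). Necessity in (i) is Proposition 3.

For sufficiency, Theorem 5 provides a positive pair in each dimension $k\in S$. Orient the cells so that all entries of these pairs are positive. Call $k$ *linked* if both $k$ and $k+1$ lie in $S$. In that case $1\le k\le K-2$. We construct the data of Lemma 7 in four steps.

*Step 1: removing divisibility obstructions.* We first subdivide so that, for every linked $k$, every $k$-block contains a $k$-cell with exactly three cofacets. In this step we apply the parallel and series rules with equal halves, so the pairs stay positive.

Treat the linked indices in decreasing order, and for each of them treat the $k$-blocks $Y$ in turn. Choose cells $\sigma\prec\tau\prec\rho$ in $Y$ of dimensions $k$, $k+1$, $k+2$. Split $\tau$ along $\sigma$. The copy $\sigma'$ has exactly two cofacets, $\lambda$ and $\tau'$. Now split $\rho$ along $\lambda$. The copy of $\lambda$ is a third cofacet of $\sigma'$.

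Later splits in this step preserve the property. By Lemma 6, the number of cofacets of a $k$-cell changes only when one of those cofacets is copied. Every cell copied later either has dimension at most $k$ or lies in another $k$-block. If the $k$-cell is itself split, both pieces inherit its three cofacets.

Rename the resulting complex $\mathcal K$. Let $k$ be linked, and let $\sigma\subset Y$ be a $k$-cell with three cofacets. A positive $(k+1)$-cycle exists, so the three nonzero entries in row $\sigma$ of $B_{k+1}$ do not all have the same sign. Their sum is thus $\pm1$. With the appropriate sign, $g_Y=\pm B_{k+1}^\top e_\sigma$ is an integer coboundary, supported on the $(k+1)$-cells of $Y$, with

$$\sum_{\tau\subset Y}g_Y(\tau)=1. \tag{6}$$

*Step 2: matching energies, from high dimensions to low.* We choose rational cocycles $\bar a_k>0$ and rational cycles $\bar c_k>0$, for $k\in S$, such that

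$$(\bar a_k\bar c_k,\ \bar a_{k+1})\in M_k\qquad\text{for every linked }k. \tag{7}$$

Rational points are dense in the spaces of cycles and cocycles. If $k\in S$ is not linked, take any rational pair close to the given one.

Suppose that $k$ is linked and that $\bar a_{k+1}$ has been chosen. Distribute $\bar a_{k+1}(\tau)$ equally among the facets of each $(k+1)$-cell $\tau$, and let $E(\sigma)$ be the total received by $\sigma$. Then $E>0$ by purity, and $(E,\bar a_{k+1})\in M_k$. By Lemma 4 there are a cocycle $a>0$ and a cycle $c>0$ with $ac=E$.

Approximate $(a,c)$ by a rational pair. On each $k$-block $Y$, multiply the approximating cocycle by the rational constant that makes the total energy on $Y$ equal to $\sum_{\tau\subset Y}\bar a_{k+1}(\tau)$. The resulting pair $(\bar a_k,\bar c_k)$ satisfies $(\bar a_k\bar c_k,\bar a_{k+1})\in V_k$. As the approximation improves, the constants tend to $1$ and this point tends to $(E,\bar a_{k+1})$. Since $M_k$ is open in $V_k$, a sufficiently good approximation gives (7).

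*Step 3: passing to integers, from low dimensions to high.* Let $T$ be a large multiple of a common denominator of all the $\bar a_k$ and $\bar c_k$. For $k\in S$ put $c_k=T\bar c_k$. If $k\in S$ and $k-1\notin S$, put $a_k=T^k\bar a_k$. If $k$ is linked and $a_k$ has been defined, put

$$a_{k+1}=T^{k+1}\bar a_{k+1}+\sum_Y d_Y\,g_Y,$$

where $Y$ runs over the $k$-blocks and

$$d_Y=\sum_{\sigma\subset Y}a_k(\sigma)\bigl(c_k(\sigma)-1\bigr)-\sum_{\tau\subset Y}\bigl(T^{k+1}\bar a_{k+1}(\tau)-1\bigr).$$

Each $a_k$ is an integer cocycle, and each $c_k$ is a positive integer cycle. We claim that, as $T\to\infty$,

$$a_k=T^k\bar a_k+O(T^{k-1})\qquad(k\in S). \tag{8}$$

This is clear when $k-1\notin S$. If (8) holds for a linked $k$, then

$$a_k(c_k-\mathbf 1)=T^{k+1}\bar a_k\bar c_k+O(T^k).$$

By (7), the terms of order $T^{k+1}$ in $d_Y$ cancel. So $d_Y=O(T^k)$, which is (8) for $k+1$. In particular, every $a_k$ is positive for large $T$.

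*Step 4: solving the equations.* Let $k$ be linked. By (6) and the choice of $d_Y$, the integer point

$$q_T=\bigl(a_k(c_k-\mathbf 1),\ a_{k+1}-\mathbf 1\bigr)$$

lies exactly in $V_k$. By (8), $T^{-(k+1)}q_T$ tends to the point in (7). Since $M_k$ is an open cone in $V_k$, we have $q_T\in M_k$ for large $T$. Hence (4) and (5) have a nonnegative integer solution.

If $k$ is not linked, at most one of (4) and (5) is imposed. It can be solved because every $k$-cell has a cofacet and every $(k+1)$-cell has a facet. Lemma 7 now gives the required subdivision. ∎

Together, Theorems 5 and 8 show that below the top dimension, weighting and subdividing succeed on exactly the same complexes.

### 4.3 Manifolds and homotopy types

**Theorem 9 (Admissible manifolds).** *For a closed, connected, triangulable manifold $X$ of dimension $K\ge2$, the following are equivalent:*

*(a) $\beta_k(X)>0$ for $0\le k\le K$;*

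*(b) $X$ has an admissible regular cell structure;*

*(c) every regular cell structure on $X$ has an admissible subdivision;*

*(d) every regular cell structure on $X$ has admissible weights in all dimensions.*

*Proof.* Each of (b), (c) and (d) yields a positive pair in every dimension on some cell structure. Its voltage is not a coboundary, since it pairs positively with a cycle. This gives (a).

Conversely, assume (a). Every regular cell structure on $X$ is pure and strongly connected, so $(\mathrm C_k)$ holds for $k<K$. Since $\beta_K>0$, the manifold is orientable. Its fundamental cycle has entries $\pm1$, which also gives $(\mathrm C_K)$. Theorems 8 and 5 yield (c) and (d), and (c) implies (b). ∎

For example, a closed connected orientable 3-manifold has an admissible cell structure exactly when $\beta_1>0$. Outside the class of manifolds, the Betti numbers still decide the question up to homotopy.

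**Theorem 10 (Admissible homotopy types).** *A connected finite simplicial complex $X$ of dimension $K\ge2$, pure or not, is homotopy equivalent to an admissible complex of dimension $K$ if and only if $\beta_k(X)>0$ for $1\le k\le K$.*

*Proof.* Necessity follows from the homotopy invariance of Betti numbers. For sufficiency, Appendix B shows that when $\beta_K>0$, the space $X$ is homotopy equivalent to a pure, strongly connected $K$-dimensional complex that has a $K$-cycle with entries $\pm1$. On that complex, $(\mathrm C_k)$ reduces to $\beta_k>0$ for $k<K$. Theorem 8 applies. ∎

In particular, a finitely presented group is the fundamental group of a connected admissible 2-complex if and only if it maps onto $\mathbb Z$. For sufficiency, apply the theorem to a triangulated presentation complex wedged with a 2-sphere.

For distributed optimization one also wants the constraint $Dz=0$ to *force* agreement, as the Laplacian constraint does on a connected graph. Call an admissible complex *tight* if

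$$\ker D=\{(t_0\widehat u_0,\dots,t_K\widehat u_K):\ t_0,\dots,t_K\in\mathbb R\}.$$

Tori of dimension at least two are not tight. Their additional harmonic modes are unaffected by the coupling, which is the source of the marginal stability noted in [5].

**Corollary 11 (Tight complexes).** *Tight complexes exist in every dimension $K\ge2$. A tight complex that is a closed $K$-manifold exists if and only if $K\not\equiv2\pmod4$.*

*Proof.* An admissible complex is tight exactly when $\beta_0=\dots=\beta_K=1$. The first claim follows from Theorem 10 applied to $S^1\vee\dots\vee S^K$.

For odd $K$, take the connected sum of the manifolds $S^j\times S^{K-j}$ with $1\le j<K/2$. For $K=4l$, take the connected sum of $\mathbb{CP}^{2l}$ and the manifolds $S^j\times S^{K-j}$ with $j<2l$ odd. All Betti numbers of these manifolds equal one, so Theorem 9 applies.

If $K\equiv2\pmod4$, a tight closed manifold would be orientable. Its intersection form would be nondegenerate and skew-symmetric, making $\beta_{K/2}$ even. ∎

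## 5 Examples

We consider three examples with $K=2$, the dimension in which the DOSC convergence theorems of [1] are stated.

### 5.1 Square complexes of every genus

By Theorem 9, the closed connected surfaces with an admissible cell structure are the orientable ones of genus $g\ge1$. Here the classical square-tiled surfaces give an explicit construction that also controls $b_{\max}$.

For $g\ge2$, choose $2g-2$ nodes on a large square-lattice torus, no two on a common face. Take a double cover branched exactly at these nodes. It has genus $g$ by the Riemann–Hurwitz formula. Lift the cells together with their admissible signs. The balance conditions at faces, edges and ordinary nodes are copies of those on the torus, and at a branch node the condition is doubled. The cover is therefore admissible.

All faces are squares. Each node has degree 4 or 8, and no two nodes of degree 8 are adjacent. The absolute row sums of $B_1^\top B_1$ are thus at most $12$, and those of $B_2^\top B_2$ are at most $8$. Hence $b_{\max}^2\le12$, and (1) holds in every genus whenever $\gamma_0\gamma_1<\nu^2/12$.

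### 5.2 A torus with an attached sphere

Glue a torus and a sphere at one node. The Betti numbers are $(1,2,2)$, and the two surfaces are the 1-blocks. A harmonic edge signal restricts to a cocycle on the sphere. The restriction is also a cycle, because its divergence vanishes away from the common node and sums to zero. It must therefore vanish. So $(\mathrm C_1)$ fails, and neither subdivision nor weighting can make this space admissible.

Now glue the two surfaces at two nodes instead. On either surface, take the coboundary of the indicator of one common node, and extend it by zero. This cocycle pairs nontrivially with a loop that passes between the common nodes through one surface and returns through the other. Each block thus supports a cocycle that is not a coboundary. As at the end of the proof of Proposition 3, $(\mathrm C_1)$ follows. An admissible subdivision exists by Theorem 8.

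### 5.3 The pinched torus

A sphere with two points identified is strongly connected, has Betti numbers $(1,1,1)$, and has a 2-cycle with entries $\pm1$. By Theorem 8 it has a tight cell structure.

Every admissible structure on this space contains a two-sided face or a node of degree two. Indeed, admissibility makes all node degrees and face lengths even, and each edge lies on exactly two faces. If all degrees and lengths were at least four, we would have $N_0\le N_1/2$ and $N_2\le N_1/2$. This contradicts $N_0-N_1+N_2=1$. So lenses, or their duals, are unavoidable in Theorem 8.

When $K=2$, one can always trade two-sided faces for nodes of degree two by bisecting every edge. This preserves admissibility and yields a simple graph whose faces have at least four sides.

## 6 Conclusions and Future Work

We have determined how much of topological admissibility is imposed by the underlying space. A pure complex has an admissible subdivision exactly when it has a top cycle with entries $\pm1$ and none of its blocks is missed by all harmonic signals (Theorem 8). For closed manifolds and for homotopy types, this reduces to the nonvanishing of the Betti numbers (Theorems 9 and 10). The same block condition governs weights (Theorem 5).

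Three questions remain open. First, our subdivisions are large and can have cells with many facets, which narrows the coupling range (1). We do not know whether, for closed manifolds of a fixed dimension $K\ge3$, the radius $b_{\max}$ can be bounded independently of the manifold, as it can for surfaces. Second, we do not know which closed manifolds have admissible structures made of convex polytopes meeting in common faces; $S^1\times S^2$ is a natural test case. Third, in a complex that is not pure, a maximal cell of lower dimension must carry unit current. The scaling in Step 3 is then unavailable, and the subdivision problem needs a different criterion.

## Appendix A. Construction of a split

We prove Lemma 6. Identify the closed cell $\bar\tau$ with the unit ball of $\mathbb R^{k+1}$. The open cell $\sigma$ is an open subset of the boundary sphere $S^k$. Choose a continuous function $\phi:S^k\to[0,\tfrac12]$ that is positive exactly on $\sigma$. The open cell $\tau$ is the disjoint union of

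$$\sigma'=\{(1-\phi(x))x:\ x\in\sigma\},$$
$$\lambda=\{rx:\ x\in\sigma,\ 1-\phi(x)<r<1\},$$
$$\tau'=\{rx:\ x\in S^k,\ 0\le r<1-\phi(x)\}.$$

*Regularity.* The map $rx\mapsto r(1-\phi(x))x$ is a homeomorphism from $\bar\tau$ to $\bar\tau'$. It carries $\sigma$ to $\sigma'$ and fixes the rest of the boundary. Hence $\bar\tau'$ and $\bar\sigma'$ are balls with the required boundaries.

Let $y\mapsto x(y)$ identify the unit $k$-ball with $\bar\sigma$. The map

$$\bigl(y,\ s(1-|y|)\bigr)\longmapsto\bigl(1-s\,\phi(x(y))\bigr)\,x(y),\qquad 0\le s\le1,$$

is a continuous bijection from the solid cone $\{(y,t):0\le t\le1-|y|\}$ to $\bar\lambda$. By compactness it is a homeomorphism. It sends the boundary of the cone onto $\bar\sigma\cup\bar\sigma'$. The new complex is therefore regular.

*Incidences.* Orient $\lambda$ and $\tau'$ like $\tau$, and orient $\sigma'$ by transporting the orientation of $\sigma$. The first homeomorphism gives the formulas for $\partial\sigma'$ and $\partial\tau'$ in (3). The subdivision chain map sends $\tau$ to $\lambda+\tau'$. This gives the formula for $\partial\lambda$ and the assertion about $(k+2)$-cells.

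*Blocks.* The closed $K$-cells still cover the space, so purity is preserved. Two closed $K$-cells share a $j$-cell exactly when their intersection has dimension at least $j$. If $k+1<K$, the closed $K$-cells are unchanged as sets, and so are the blocks. If $k+1=K$, then $\lambda$ and $\tau'$ share the $(K-1)$-cell $\sigma'$, so they lie in one $j$-block for every $j<K$. Another closed $K$-cell meets $\bar\tau$ in dimension at least $j$ if and only if it so meets $\bar\lambda$ or $\bar\tau'$. Again the blocks are unchanged. ∎

## Appendix B. A homotopy model with a unit top cycle

Let $X$ be a connected finite simplicial complex of dimension $K\ge2$ with $\beta_K>0$. We construct the complex used in Theorem 10. Let $A$ be the $(K-1)$-skeleton of $X$, which is connected. Homotoping attaching maps does not change the homotopy type [15, Prop. 0.18]. So, up to homotopy, $X$ is obtained from $A$ by attaching $K$-cells along based maps $f_1,\dots,f_m:S^{K-1}\to A$.

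*Making all coefficients equal to one.* The integer $K$-cycles are the vectors $n\in\mathbb Z^m$ with $\sum_i n_i[f_i]=0$ in the free abelian group $H_{K-1}(A;\mathbb Z)$. Since $\beta_K>0$, there is one whose entries have greatest common divisor $1$.

We use the usual sliding of cells. For $j\ne i$, replacing $f_i$ by $f_i\cdot f_j^{\pm1}$ preserves the homotopy type, because $f_j$ is null-homotopic once the $j$th cell is attached. This replaces $n_j$ by $n_j\mp n_i$. Reversing the orientation of a cell changes the sign of its coefficient. By the Euclidean algorithm, these operations bring $n$ to $(1,0,\dots,0)$, and then to $(1,\dots,1)$.

*Making the attaching maps surjective.* Realize $S^{K-1}$ as the boundary $\Sigma\subset\mathbb R^K$ of a $K$-simplex, and make each $f_i$ piecewise linear by simplicial approximation. Every simplex of $A$ is the image of $\Sigma$ under an affine map, and that map is null-homotopic in $A$. Join these maps to the base point by edge paths, and multiply each $f_i$ by all of them. This preserves the homotopy class of $f_i$ and makes it a piecewise linear surjection onto $A$.

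*Triangulating.* Realize $A$ in some $\mathbb R^p$. Let $\iota_i$ be the inclusion of $\mathbb R^{K+1}$ as the $i$th summand of $(\mathbb R^{K+1})^m$. The space obtained by attaching the cells is homeomorphic to

$$X'=\bigcup_{i=1}^m\Bigl\{\bigl(t f_i(x),\ \iota_i(t(1-t)x,\,1-t)\bigr):\ x\in\Sigma,\ 0\le t\le1\Bigr\}.$$

This set is compact and semialgebraic. Such a set has a finite triangulation compatible with any finite family of semialgebraic subsets [16, Thm. 9.2.1]. We choose one in which $A$ is a subcomplex.

*Checking the properties.* The complement of $A$ in $X'$ is a disjoint union of open $K$-balls $O_1,\dots,O_m$. By surjectivity, the closure of each $O_i$ contains $A$. The union of the $O_i$ is therefore dense, so the triangulation is pure.

A closed subset of dimension at most $K-2$ cannot disconnect $O_i$. Hence the $K$-simplices with interior in $O_i$ lie in one $(K-1)$-block. Any $(K-1)$-simplex of $A$ is a facet of such a simplex for every $i$. So $X'$ is strongly connected.

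Finally, the homology class given by $n=(1,\dots,1)$ restricts to a generator of the local homology at every point of every $O_i$. The simplicial cycle representing it therefore has coefficient $\pm1$ on every $K$-simplex. ∎
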